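# Exact Hardness Thresholds for Total-Delay Node Upgrading with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of upgrading a cheapest set of nodes so that the total delay of all edges meets a given bound. An $(\alpha,\beta)$-approximation may exceed the optimal cost by a factor $\alpha$ and the delay bound by a factor $\beta$. An edge has *diminishing returns* if upgrading its second endpoint saves no more than upgrading the first. For every fixed delay profile of this kind, we determine the achievable pairs $(\alpha,\beta)$ up to the boundary of the region.

When upgrades speed up an edge by a factor of at most $R$, we prove hardness for $\beta<1+(R-1)\kappa(\alpha)$, where $\kappa$ is an explicit function on $[1,2]$. This bound is optimal under diminishing returns. It is optimal for arbitrary edges when $\alpha=1$, and also whenever it is at least $2$. The lower bounds rely on the Unique Games Theorem, announced in a 2026 preprint. The matching algorithms are randomized.

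**Keywords:** Network Upgrading, Bicriteria Approximation, Unique Games, Semidefinite Programming

## 1. Introduction and Motivation

An operator who upgrades the switches of a network must weigh the money spent against the delay that remains. Krumke, Marathe, Noltemeier, Ravi and Ravi [14] treat such decisions as bicriteria problems. One entry of their table of results has a lower bound but no algorithm. It is (Node-Upgrade, Total-Weight, Graph), in which the sum of all edge delays must be brought below a bound.

Their lower bound excludes cost factors below $1.038$, however generously the delay bound is relaxed. Its proof uses edges whose speed-up grows with the permitted violation, whereas real equipment offers a limited speed-up. Suppose, for instance, that a provider has promised a certain average link delay, and that each new switch halves the delay of its links. How much more than the cheapest plan must the provider be prepared to pay for a plan computed in polynomial time? We show that the answer is a definite constant, about four percent, and we find the whole trade-off between cost and delay.

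The lower bounds use the graphs of Austrin, Khot and Safra [3], in the form given by Austrin and Stanković [4]. Our main work is to prove that, under diminishing returns, these graphs are the hardest instances for *every* cost factor.

Sections 2 and 3 contain the definitions, and Section 4 lists the results. Section 5 proves the inequality behind them, and Section 6 discusses earlier work. Section 7 gives the lower bound and Section 8 the matching algorithms. Section 9 evaluates the thresholds in two models.

## 2. Preliminaries and Upgrading Models

### 2.1. Delay Profiles

We are given a connected simple graph $G=(V,E)$ with nonnegative integer node costs $c(v)$. Each edge has integer delays $d\ge d_m\ge d_l\ge0$, which apply when zero, one or two of its endpoints are upgraded. We write $\mathrm{del}(S)$ for the total delay after upgrading $S\subseteq V$.

An edge has *profile* $P=(d,d_m,d_l)$ if its delays are a positive multiple of $P$. For an edge or a profile, put
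$$s=d_m-d_l,\qquad q=d-2d_m+d_l,\qquad f(a,b,y)=d_l+s(a+b)+qy .$$
Suppose that the endpoints are *not* upgraded with probabilities $a$ and $b$, and that neither is upgraded with probability $y$. Then the expected delay is $f(a,b,y)$.

The edge has *diminishing returns* if $q\ge0$, and *speed-up at most $R$* if $d\le Rd_l$. The model of Paik and Sahni [18] is the profile $(1,\delta,\delta^2)$ with $0<\delta<1$. It has diminishing returns.

### 2.2. Gaussian Probabilities

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Write $\sigma_a=\sqrt{a(1-a)}$ and $z_+=\max\{z,0\}$. For standard normal $Z_1,Z_2$ that are jointly Gaussian with correlation $\rho$, let
$$\Gamma_\rho(a,b)=\Pr[Z_1\le\Phi^{-1}(a),\ Z_2\le\Phi^{-1}(b)].$$
This function is continuous and nondecreasing in $a$, $b$ and $\rho$. We have $\Gamma_0(a,b)=ab$, $\Gamma_{-1}(a,b)=(a+b-1)_+$, and
$$\Gamma_\rho(1-a,1-b)=1-a-b+\Gamma_\rho(a,b).\tag{1}$$
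Gebelein's inequality [10] gives
$$|\Gamma_\rho(a,b)-ab|\le|\rho|\,\sigma_a\sigma_b.\tag{2}$$
For $0<a,b<1$ and $|\rho|<1$, put $h=\Phi^{-1}(a)$, $k=\Phi^{-1}(b)$, $\tau=\sqrt{1-\rho^2}$, $A_1=(k-\rho h)/\tau$ and $A_2=(h-\rho k)/\tau$. The standard derivative formulas are
$$\partial_a\Gamma=\Phi(A_1),\quad \partial_b\Gamma=\Phi(A_2),\quad \partial_\rho\Gamma=\psi:=\frac{\varphi(h)\varphi(A_1)}{\tau}=\frac{\varphi(k)\varphi(A_2)}{\tau}.\tag{3}$$
In particular, for $0\le r<1$,
$$\frac{d}{dt}\Gamma_{-r}(t,t)=2\Phi\big(\nu\,\Phi^{-1}(t)\big),\qquad \nu=\sqrt{\frac{1+r}{1-r}}.\tag{4}$$

## 3. Problem Formulation and Notion of Approximation

**Definition 1.** [Total Delay Upgrading] Given a network as above and an integer $D\ge\mathrm{del}(V)$, minimize $c(S)$ subject to $\mathrm{del}(S)\le D$. An *$(\alpha,\beta)$-approximation algorithm* runs in polynomial time and, with probability at least $1/2$, returns a set $S$ with $c(S)\le\alpha\cdot\mathrm{OPT}$ and $\mathrm{del}(S)\le\beta D$.

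We call $(\alpha,\beta)$ *NP-hard* if, given also a budget $B$, it is NP-hard to distinguish the following cases:

- Some $S$ has $c(S)\le B$ and $\mathrm{del}(S)\le D$.
- No $S$ has $c(S)\le\alpha B$ and $\mathrm{del}(S)\le\beta D$.

This excludes deterministic algorithms unless $\mathsf P=\mathsf{NP}$, and randomized ones unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Throughout, $1\le\alpha\le2$ and $\beta\ge1$. In algorithmic and hardness statements, all factors and profiles are fixed and rational.

A *configuration* is a triple $(a,b,y)$ with $a,b\in[0,1]$ and $(a+b-1)_+\le y\le\min\{a,b\}$. It describes two random bits, whose correlation is $\rho=(y-ab)/(\sigma_a\sigma_b)$. We set $\rho=0$ if $\sigma_a\sigma_b=0$. Its *rounded* configuration is
$$\bar a=(1-\alpha(1-a))_+,\qquad \bar b=(1-\alpha(1-b))_+,\qquad \bar y=\Gamma_\rho(\bar a,\bar b).$$
Thus rounding multiplies each upgrade probability by $\alpha$, capped at $1$, and couples the two decisions through Gaussians. Note that $\bar a\le a$ and $\sigma_{\bar a}^2\le\alpha\sigma_a^2$.

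**Definition 2.** [Admissible Pair] The pair $(\alpha,\beta)$ is *admissible* for an edge or a profile if $f(\bar a,\bar b,\bar y)\le\beta f(a,b,y)$ for all configurations.

Upgrades never increase a delay, so admissibility is preserved when $\alpha$ or $\beta$ grows.

The configurations $(m,m,(2m-1)_+)$ are called *extreme*. Their correlation is $-r(m)$, where $r(m)=\min\{m,1-m\}/\max\{m,1-m\}$. We define
$$g_\alpha(m)=\Gamma_{-r(m)}(\bar m,\bar m),\qquad \kappa(\alpha)=\max_{0\le m\le1/2}g_\alpha(m),\qquad \lambda(\alpha)=\frac{2\alpha}{\alpha+\sqrt{\alpha^2-1}}.$$
The function $\kappa$ is nonincreasing, positive on $[1,2)$, and zero at $2$. Numerically,¹ $\kappa(1)\approx0.057$ and $\kappa(3/2)\approx10^{-4}$. The function $\lambda$ decreases from $2$ to $8-4\sqrt3\approx1.072$.

## 4. Summary of Results

All our hardness statements use the Unique Games Theorem [17]. They may equally be read as consequences of the Unique Games Conjecture. The algorithms need no assumption.

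Our main result concerns instances whose edges all have one profile with diminishing returns. Their approximability is decided by an inequality in one variable:
$$d_l+2s\bar m+q\,g_\alpha(m)\ \le\ \beta\,\big(d_l+2sm+q(2m-1)_+\big)\qquad\text{for all }m\in(0,1).\tag{5}$$

1. If (5) fails, then $(\alpha,\beta)$ is NP-hard (Theorem 2).
2. If (5) holds, then for every $\varepsilon>0$ there is an $(\alpha+\varepsilon,\beta)$-approximation algorithm. If also $d_l>0$, there is an $(\alpha,\beta+\varepsilon)$-approximation algorithm (Corollary 1 and Theorem 3).

Condition (5) always holds at $\alpha=2$, so larger cost factors need no discussion. Table 1 lists the thresholds derived in Section 9.

*Table 1.* Here $\beta^*=1+(R-1)\kappa(\alpha)$, and $\alpha_\delta\in(1,2)$ is defined in Section 9.2.

| Instances | NP-hard | Achievable |
|---|---|---|
| Speed-up at most $R$, diminishing returns | $\beta<\beta^*$ | $\beta>\beta^*$ |
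| Speed-up at most $R$, arbitrary edges, $\alpha=1$ | $\beta<\beta^*$ | $\beta>\beta^*$ |
| Speed-up at most $R$, arbitrary edges, $\alpha>1$ | $\beta<\beta^*$ | $\beta>\max\{\beta^*,\lambda(\alpha)\}$ |
| Paik–Sahni model, $\beta=1$ | $\alpha<\alpha_\delta$ | $\alpha>\alpha_\delta$ |

We do not decide the thresholds themselves, nor the range $\beta^*<\beta\le\lambda(\alpha)$ in the third row.

## 5. The Worst Configurations

In this section we show that admissibility need only be checked at extreme configurations.

**THEOREM 1** *Let $q,s\ge0$, and let*
$$H(a,b,y)=q(\bar y-\beta y)+s\big(\bar a+\bar b-\beta(a+b)\big).$$
*If $H$ is positive at some configuration, then it is at least as large at an extreme configuration with $0<m<1$.*

We prepare the proof with three lemmas.

**LEMMA 1** *If $h<k$, $a=\Phi(h)$ and $b=\Phi(k)$, then*
$$\frac{k-h}{\sqrt{\varphi(h)\varphi(k)}}\ \ge\ \frac{b-a}{\sigma_a\sigma_b}.$$

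**Proof:** We show that every chord of $\Phi$ with one end at $t$ has slope at most $\Phi(t)\Phi(-t)/\varphi(t)$. The lemma is the geometric mean of these bounds for $t=h$ and $t=k$.

Let $Z$ be standard normal, and let $\mu=\mathbb E[Z\mid Z>t]=\varphi(t)/\Phi(-t)$. Since $\mu^2\le\mathbb E[Z^2\mid Z>t]=1+t\mu$, we get Birnbaum's bound $\mu\le(t+\sqrt{t^2+4})/2$ [7]. Adding the bounds for $t$ and $-t$ gives
$$\frac{\varphi(t)}{\Phi(t)\Phi(-t)}\le\sqrt{t^2+4}.$$
It therefore suffices to bound the slope by $1/\sqrt{t^2+4}$. By symmetry, let $t=-T\le0$.

If $T\le3/2$, the slope is at most $\varphi(0)<2/5\le1/\sqrt{T^2+4}$.

If $T>3/2$, then $T+1\ge\sqrt{T^2+4}$, and we bound the slope by $1/(T+1)$. Let $z$ be the other end of the chord.

- For $z\le0$, convexity of $\Phi$ on $(-\infty,0]$ bounds the slope by that of the chord to $0$. This is at most $1/(2T)\le1/(T+1)$.
- For $0<z<1$, the rise is at most $(1+z)/2$. The run is $T+z\ge(T+1)(1+z)/2$, since $(T-1)(1-z)\ge0$.
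- For $z\ge1$, the rise is at most $1$ and the run is at least $T+1$. □

**LEMMA 2** *If $\bar y>y$, then $0<\bar a,\bar b<1$ and $-1<\rho<0$.*

**Proof:** If $\bar a=0$, then $\bar y=0$. If $\bar a=1$, then $a=1$ and $\bar y=\bar b\le b=y$. The same applies to $\bar b$. If $\rho\ge0$, then (2) gives $\bar y\le\Gamma_\rho(a,b)\le ab+\rho\sigma_a\sigma_b=y$. If $\rho=-1$, then $\bar y=(\bar a+\bar b-1)_+\le y$. □

**LEMMA 3** *Suppose that $\bar y>y$, and let $m=(a+b)/2$. Replacing $(a,b,y)$ by $(m,m,y)$ preserves $\bar a+\bar b$ and does not decrease $\bar y$.*

**Proof:** Assume $a\le b$. Write $a=m-t$ and $b=m+t$, and let $t$ decrease to $0$ with $m$ and $y$ fixed. All these triples are configurations. By Lemma 2, $\bar a$ and $\bar b$ stay in $(0,1)$, so their sum is constant. The covariance $y-m^2+t^2$ stays negative. Correlation $-1$ would require $m=1/2$ and $y=0$, which Lemma 2 excludes at the start. Hence $r=-\rho$ stays in $(0,1)$.

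We show that $d\bar y/dt\le0$. Put $Q_1=m^2-t^2$ and $Q_2=(1-m)^2-t^2$. Then $\sigma_a\sigma_b=\sqrt{Q_1Q_2}$ and $\rho=(y-Q_1)/\sqrt{Q_1Q_2}$. Using $Q_1+Q_2\ge2\sqrt{Q_1Q_2}$, we find
$$\frac{d\rho}{dt}=\frac{2t}{\sqrt{Q_1Q_2}}-\frac{rt(Q_1+Q_2)}{Q_1Q_2}\le(1-r)\frac{b-a}{\sigma_a\sigma_b}.\tag{6}$$
Now use the notation of (3) at the point $(\bar a,\bar b)$. We have
$$\frac{d\bar y}{dt}=\psi\,\frac{d\rho}{dt}-\alpha\big(\Phi(A_1)-\Phi(A_2)\big),\tag{7}$$
where $A_1-A_2=(1-r)(k-h)/\tau\ge0$. Jensen's inequality and the concavity of $\log\varphi$ give
$$\Phi(A_1)-\Phi(A_2)\ \ge\ (A_1-A_2)\sqrt{\varphi(A_1)\varphi(A_2)}\ =\ \psi(1-r)\frac{k-h}{\sqrt{\varphi(h)\varphi(k)}}.$$
By Lemma 1, the last fraction is at least
$$\frac{\bar b-\bar a}{\sigma_{\bar a}\sigma_{\bar b}}\ \ge\ \frac{\alpha(b-a)}{\alpha\,\sigma_a\sigma_b}=\frac{b-a}{\sigma_a\sigma_b}.$$
Together with (6) and $\alpha\ge1$, this shows that (7) is nonpositive. □

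**Proof of Theorem 1:** Wherever $H>0$, we have $q>0$ and $\bar y>y$. By Lemmas 2 and 3, we may restrict attention to the configurations $(m,m,m^2-r\sigma_m^2)$ with
$$1-1/\alpha\le m\le1,\qquad 0\le r\le r(m).$$
On this compact set, $H$ is a continuous function of $(m,r)$. Take a maximum point. By Lemma 2, it has $0<\bar m<1$ and $0<r<1$.

Suppose that $r<r(m)$, so that the point is interior. Let $h=\Phi^{-1}(\bar m)$. By (3), the equation $\partial_rH=0$ reads
$$\psi=\varphi(h)\varphi(\nu h)/\tau=\beta\sigma_m^2.$$
The term of $H$ containing $s$ is affine in $m$. Hence (4) and $\nu\tau=1+r$ yield
$$\partial_m^2H=2q\left(\alpha^2\,\frac{\nu\varphi(\nu h)}{\varphi(h)}-\beta(1+r)\right)=2q\beta(1+r)\left(\frac{\alpha^2\sigma_m^2}{\varphi(h)^2}-1\right).$$
Now $\varphi(h)$ is the covariance of $Z$ and $\mathbf 1[Z>h]$. Strict Cauchy–Schwarz gives $\varphi(h)^2<\sigma_{\bar m}^2\le\alpha\sigma_m^2$. Thus $\partial_m^2H>0$, which is impossible at an interior maximum. So $r=r(m)$, and the configuration is extreme. □

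Admissibility says that $H\le(\beta-1)d_l$ everywhere. The right side is nonnegative, so we obtain:

**COROLLARY 1** *For a profile with diminishing returns, $(\alpha,\beta)$ is admissible if and only if (5) holds.* □

**LEMMA 4** *Every configuration satisfies $\bar y-y\le\kappa(\alpha)$.*

**Proof:** By Theorem 1 with $q=\beta=1$ and $s=0$, it suffices to bound $g_\alpha(m)-(2m-1)_+$. For $m\le1/2$, the bound is the definition of $\kappa$.

Let $m>1/2$ and $x=1-m$, and put $\gamma(t)=\Gamma_{-r(m)}(t,t)$. By (1) and (4), the function $t^2-\gamma(t)$ is symmetric about $1/2$ and nondecreasing on $[0,1/2]$. Since $\bar x\le\alpha x$ and $\bar x\le\bar m=1-\alpha x$, it follows that
$$\gamma(\alpha x)-\gamma(\bar x)\le(\alpha x-\bar x)(\alpha x+\bar x)\le(\alpha-1)\cdot2x.$$
Here $\alpha x+\bar x\le2x$ follows from $\alpha\le2$ if $\bar x=0$, and from $x<1/2$ otherwise. Using (1) again, and $r(x)=r(m)$,
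$$g_\alpha(m)-(2m-1)=\gamma(\alpha x)-2(\alpha-1)x\le\gamma(\bar x)=g_\alpha(x)\le\kappa(\alpha).\qquad\square$$

## 6. Comparison with Related Work

The bound $1.038$ in [14] comes from Vertex Cover. By Khot and Regev [13] and [17], it can be raised to any constant below $2$. It gives no sharp information once the speed-up is fixed. The profile $(1,0,0)$ is Partial Vertex Cover, which has a $(2,1)$-approximation [6].

The closest results concern covering as many edges as possible with $k$ nodes. Manurangsi [16] applied the graphs of [3] to that problem. Austrin and Stanković [4] improved his bound to about $0.929$, and found numerically that it matches the algorithm of Raghavendra and Tan [20]. These results have cost factor $\alpha=1$ and measure the gain instead of the remaining delay.

The idea that the worst configurations should be symmetric and lie on the boundary appears in Austrin's work on Max 2-SAT [2]. For that problem it was proved with computer assistance by Brakensiek, Huang and Zwick [9]. Theorem 1 is a statement of this kind for every cost factor. Raghavendra's general theorem [19] does not supply our thresholds, since its extension to a global budget is open [8, 11].

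Our algorithms use the Lasserre hierarchy [15], the conditioning method of [5, 20], the Gaussian rounding of [20] with scaled probabilities, and the pipage rounding of Ageev and Sviridenko [1]. The asymptotic formulas of Section 9 have the same shape as those for Vertex Cover in graphs of bounded degree [3, 12], with $R$ or $1/\delta$ in place of the degree.

## 7. The Lower Bound

Consider multigraphs with rational edge weights of total $1$. The weight of a node is half its weighted degree. For a node set $U$, let $w(U)$ be its weight, and let $w(U,U)$ be the weight of the edges inside it. The next lemma is Theorem 3.1 of [4], with bias $m$ and correlation $-r(m)$, combined with [17].

**LEMMA 5 ([4, 17])** *For rational $m\in(0,1)\setminus\{1/2\}$ and $\varepsilon>0$, it is NP-hard to distinguish the following cases.*

- *Yes: some $U$ has $w(U)=m$ and $w(U,U)\le(2m-1)_++\varepsilon$.*
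- *No: every $U$ has $w(U,U)\ge\Gamma_{-r(m)}(w(U),w(U))-\varepsilon$.*

*The loops may be assumed to have total weight at most $\varepsilon$.*² □

**THEOREM 2** *Let $P$ be a profile with diminishing returns for which (5) fails. Then $(\alpha,\beta)$ is NP-hard on instances whose edges all have profile $P$.*

**Proof:** By continuity, (5) fails at a rational $m\ne1/2$. Put
$$f_0=d_l+2sm+q(2m-1)_+,\qquad f_1=d_l+2s\bar m+q\,g_\alpha(m).$$
Since $f_1>\beta f_0$, there is a rational $\varepsilon>0$ with $f_1-2\varepsilon d>\beta(f_0+2\varepsilon d)$.

Take the multigraph of Lemma 5. Give each node its weight as its cost, and give an edge of weight $w(e)$ the delays $w(e)P$. Then
$$\mathrm{del}(V\setminus U)=d_l+2s\,w(U)+q\,w(U,U).$$
Keeping the costs, delete the loops, add a spanning path of total weight $\varepsilon$, and merge parallel edges. The graph becomes simple and connected, and each total delay changes by at most $\varepsilon d$. Set $B=1-m$ and $D=f_0+2\varepsilon d$, and note that $0\le q\le d$.

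In the Yes case, $V\setminus U$ has cost $B$ and delay at most $D$. In the No case, let $c(S)\le\alpha B$. The complement of $S$ has weight at least $\bar m$. By monotonicity of $\Gamma$,
$$\mathrm{del}(S)\ge f_1-2\varepsilon d>\beta D.$$
Finally, scale all numbers to integers. □

## 8. Matching Approximation Algorithms

We now show that Theorem 2 cannot be improved.

**THEOREM 3** *Fix $\varepsilon\in(0,1]$, and consider instances in which $(\alpha,\beta)$ is admissible for every edge.*

*(i) If all edges have diminishing returns, there is an $(\alpha+\varepsilon,\beta)$-approximation algorithm.*

*(ii) If all edges have speed-up at most a constant $R$, there is an $(\alpha,\beta+\varepsilon)$-approximation algorithm.*

### 8.1. Algorithm Outline

We assume that an integer $B$ is given such that some set $S^*$ has $c(S^*)\le B$ and $\mathrm{del}(S^*)\le D$. If $B=0$, we upgrade all nodes of cost zero. Otherwise, both algorithms guess $S^*$ on a few important nodes, solve a relaxation, and round it. The relaxation is chosen so that the rounded cost is concentrated.

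**LEMMA 6** *Fix $\eta,\theta\in(0,1/2]$, and let $B\ge1$. In polynomial time one can compute numbers $x_v=1-a_v$, configurations $(a_u,a_v,y_{uv})$ for all pairs, and a joint Gaussian law for standard normal variables $Z_v$, such that:*

1. *The correlation of $Z_u$ and $Z_v$ is that of $(a_u,a_v,y_{uv})$.*
2. *$\sum_vc(v)x_v\le B$ and $\sum_{uv\in E}f_{uv}(a_u,a_v,y_{uv})\le D$.*
3. *For $M=\{v:\eta\le x_v\le1-\eta\}$ and any thresholds $h_v$, the variance of $\sum_{v\in M}c(v)\mathbf 1[Z_v>h_v]$ is at most $\theta B^2$.*

*Any of the $x_v$ may be prescribed to equal their $0/1$ values in $S^*$.*

**Proof:** Put $\xi=\theta^2\eta^5$ and $L=\lceil1/\xi\rceil$. Let $X_v$ be Boolean variables indicating upgrades. We seek a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $L+2$, taken modulo $X_v^2=X_v$, with $\tilde{\mathbb E}[1]=1$ and the prescribed values. It must be nonnegative on products of at most $L+2$ literals. For each product $J$ of at most $L$ literals, we also require
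$$\tilde{\mathbb E}[J\,(B-c(X))]\ge0,\qquad \tilde{\mathbb E}[J\,(D-\mathrm{del}(X))]\ge0,\qquad \tilde{\mathbb E}[J\ell^2]\ge0\ \text{ for all affine }\ell.$$
This is a semidefinite program of polynomial size, and evaluation at $S^*$ satisfies it. After conditioning on at most $L$ variables, a solution still gives configurations satisfying property 2, with a positive semidefinite covariance matrix.

Consider the potential $\Psi=\sum_uc(u)\mathrm{Var}(X_u)$, which lies in $[0,B]$. Conditioning on $X_v$ lowers it, on average, by $\sum_uc(u)\mathrm{Cov}(X_u,X_v)^2/\mathrm{Var}(X_v)$. While some $v$ violates
$$\sum_uc(u)\,\mathrm{Cov}(X_u,X_v)^2\le\xi B,\tag{8}$$
condition on the value of $X_v$ that gives the smaller potential. Each step lowers $\Psi$ by more than $\xi B$, so (8) holds for all $v$ after fewer than $L$ steps. Let the $Z_v$ have the resulting correlations $\rho_{uv}$, with independent $Z_v$ for variables of variance zero.

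We have $c(M)\le B/\eta$, and $|\rho_{uv}|\le2|\mathrm{Cov}(X_u,X_v)|/\eta$ for $u,v\in M$. By (2), Cauchy–Schwarz and (8), the variance in property 3 is at most
$$\frac14\sum_{u,v\in M}c(u)c(v)|\rho_{uv}|\le\frac14\cdot\frac B\eta\cdot\frac2\eta\cdot\sqrt{\frac B\eta\cdot\xi B}\le\theta B^2.\qquad\square$$

### 8.2. No Loss in the Delay Factor

For part (i), put $\alpha^+=\alpha+\varepsilon/2$, $\eta=\varepsilon/20$, $\zeta=\varepsilon\eta/8$ and $\theta=\zeta\varepsilon^2/128$. Then $\alpha^+(1-\eta)\ge1$ and $(\alpha^+)^2\eta\le\alpha^+-1$. For $Y\in[0,1]^V$, let $F(Y)$ be the expected total delay when each node $v$ is upgraded independently with probability $Y_v$.

> **ALGORITHM KEEP-DELAY**
>
> 1. Guess which nodes of cost above $\varepsilon B/4$ lie in $S^*$, and prescribe all nodes of such cost.
> 2. Apply Lemma 6, and let $p_v=\min\{1,\alpha^+x_v\}$.
> 3. Set $Y_v=\mathbf 1[Z_v>\Phi^{-1}(1-p_v)]$ for $v\in M$, and $Y_v=p_v$ otherwise.
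> 4. Let $Y^1$ equal $1$ on $M$ and $p$ elsewhere. Put $\hat Y=(1-\zeta)Y+\zeta Y^1$.
> 5. Round $\hat Y$ by pipage rounding, and return the resulting set.

**Proof of Theorem 3(i):** Assume that the guess is correct. We first show that $\mathbb EF(Y)\le\beta D$. An edge inside $M$ contributes at most $\beta f(a_u,a_v,y_{uv})$, by admissibility and $\alpha^+\ge\alpha$.

An edge with an endpoint $u\notin M$ contributes $f(1-p_u,1-p_v,(1-p_u)(1-p_v))$. We claim that the third argument is at most $y_{uv}$. This is clear if $p_u=1$ or $p_v=1$. Otherwise $x_u<\eta$, so $(\alpha^+)^2x_ux_v\le(\alpha^+-1)x_v$, and
$$(1-\alpha^+x_u)(1-\alpha^+x_v)\le1-x_u-x_v\le y_{uv}.$$
Since $s,q\ge0$, the edge contributes at most $f(a_u,a_v,y_{uv})$. Summing gives $\mathbb EF(Y)\le\beta D$.

The number $F(Y^1)$ is not random, and $F(Y)\ge F(Y^1)$. Since all $q$ are nonnegative, $F$ is convex along nonnegative directions. Therefore
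$$F(\hat Y)-F(Y^1)\le(1-\zeta)\big(F(Y)-F(Y^1)\big).$$
By Markov's inequality, $F(\hat Y)\le\beta D$ with probability at least $\zeta$.

By Chebyshev's inequality, $c\cdot Y\le\alpha^+B+\varepsilon B/8$ except with probability at most $\zeta/2$. Step 4 adds at most $\zeta c(M)\le\varepsilon B/8$ to the cost. So, with probability at least $\zeta/2$,
$$F(\hat Y)\le\beta D\qquad\text{and}\qquad c\cdot\hat Y\le(\alpha+3\varepsilon/4)B.$$

In Step 5, first raise all coordinates of cost zero to $1$. While two coordinates are fractional, move them in opposite directions at constant cost. The function $F$ is concave on this segment, so at one of its ends $F$ is no larger and one more coordinate is integral. Finally, round up the last fractional coordinate, if there is one. Its node was not prescribed, so this costs at most $\varepsilon B/4$. □

### 8.3. No Loss in the Cost Factor

For part (ii), put $\eta=\varepsilon/(22R)$ and $\theta=\eta^2$. Let $W=\sum_ed(e)$ and $W_v=\sum_{e\ni v}d(e)$. Then $W\le RD$ and $\sum_vW_v=2W$. Cancelling the upgrade of $v$ raises the delay by at most $W_v$. Call $v$ *heavy* if $W_v>\eta W$.

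> **ALGORITHM KEEP-COST**
>
> 1. Guess and prescribe $S^*$ on the heavy nodes. Subtract the cost of the chosen ones from $B$, and set all heavy costs to zero.
> 2. If now $B=0$, return the chosen nodes and all non-heavy nodes of cost zero.
> 3. Apply Lemma 6. Let $S=\{v\in M:Z_v>\Phi^{-1}(\bar a_v)\}\cup\{v:x_v>1-\eta\}$.
> 4. While $c(S)>\alpha B$, remove a node of positive cost with least ratio $W_v/c(v)$.
> 5. Return $S$.

**Proof of Theorem 3(ii):** Assume that the guess is correct. Since $\alpha\ge1$, the output costs at most $\alpha$ times the original budget. A set returned in Step 2 contains $S^*$. So suppose that Step 3 is reached, and let $B$ denote the reduced budget.

The set $S_0=\{v\in V:Z_v>\Phi^{-1}(\bar a_v)\}$ has expected delay at most $\beta D$, by admissibility. After Step 3, a node of $S_0\setminus S$ has $x_v<\eta$. Each such node lies in $S_0$ with probability at most $2\eta$. Hence $\mathbb E\,\mathrm{del}(S)\le\beta D+4\eta W$.

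At this point $\mathbb E\,c(S)\le\alpha B/(1-\eta)\le(1+2\eta)\alpha B$, and $c(S)$ has standard deviation at most $\eta B$. The excess $\chi=(c(S)-\alpha B)_+$ therefore has mean at most $3\eta\alpha B$.

The nodes removed in Step 4, apart from the last, cost at most $\chi$ in total. They have the smallest ratios, so their values $W_v$ sum to at most $2W\chi/(\alpha B)$. The last node is not heavy. Thus Step 4 adds at most $7\eta W$ to the expected delay, which ends up at most
$$\beta D+11\eta W\le(\beta+\varepsilon/2)D.$$
By Markov's inequality, the delay is at most $(\beta+\varepsilon)D$ with probability bounded below by a positive constant. □

### 8.4. Running Time

The first algorithm has $|V|^{O(1/\varepsilon)}$ possible guesses and the second at most $2^{2/\eta}$, so we try them all. Success can be checked, and repetition makes failure exponentially unlikely whenever $B\ge\mathrm{OPT}$. Binary search then finds a successful $B\le\mathrm{OPT}$. The total time is polynomial for fixed parameters.³

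## 9. Thresholds for Two Upgrading Models

### 9.1. Bounded Speed-Up

**THEOREM 4** *Consider instances of speed-up at most $R$, and let $\beta^*=1+(R-1)\kappa(\alpha)$. For $\beta<\beta^*$, the pair $(\alpha,\beta)$ is NP-hard, even with diminishing returns. For $\beta>\beta^*$, there is an $(\alpha,\beta)$-approximation algorithm in each of these cases:*

*(a) all edges have diminishing returns;*

*(b) $\alpha=1$;*

*(c) $\beta>\lambda(\alpha)$.*

**Proof:** For the profile $(R,1,1)$ and $m\le1/2$, condition (5) reads $1+(R-1)g_\alpha(m)\le\beta$. So Theorem 2 gives the hardness.

For the algorithms, we find an admissible delay factor below $\beta$ and apply Theorem 3(ii). Write $f=f(a,b,y)$ and $\bar f=f(\bar a,\bar b,\bar y)$. Note that
$$|q|\le d-d_l\le(R-1)d_l\le(R-1)f.$$

(a) By Lemma 4, $\bar f\le f+q\kappa(\alpha)\le\beta^*f$.

(b) Let $\alpha=1$. Complementing the second bit turns $(a,b,y)$ into $(a,1-b,a-y)$, negates $\rho$, and turns $\bar y$ into $a-\bar y$. Lemma 4 therefore gives $|\bar y-y|\le\kappa(1)$. Hence $\bar f\le f+|q|\kappa(1)\le\beta^*f$.

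(c) We claim that $\bar a+\bar b-\bar y\le\lambda(\alpha)(a+b-y)$. By (1), the left side is $1-\Gamma_\rho(1-\bar a,1-\bar b)$.

If $\rho\le0$, monotonicity, (1) and (2) bound it by $a+b-\Gamma_\rho(a,b)\le a+b-y$.

If $\rho>0$, let $x=1-\max\{a,b\}$. The left side is at most $(1-\alpha^2x^2)_+$, while $a+b-y\ge1-x$. The quadratic $\alpha^2x^2-\lambda x+\lambda-1$ has discriminant zero at $\lambda=\lambda(\alpha)$. So $1-\alpha^2x^2\le\lambda(\alpha)(1-x)$, and the claim follows.

Now write $f=d_l+(d-d_m)y+(d_m-d_l)(a+b-y)$. The claim and Lemma 4 give
$$\bar f\le\beta^*d_l+(d-d_m)y+\lambda(\alpha)(d_m-d_l)(a+b-y)\le\max\{\beta^*,\lambda(\alpha)\}\,f.\qquad\square$$

The next estimate shows how slowly the factor $2$ of Vertex Cover is approached as the speed-up grows.

**LEMMA 7** *As $\omega\downarrow0$, we have $\ln\kappa(2-\omega)=-(2+o(1))\,\omega^{-1}\ln(1/\omega)$.*

**Proof:** Let $\alpha=2-\omega$ and $m=(1-z)/2$ with $0<z\le1$. For $r=r(m)$ we have $\nu^2=1/z$, and $\bar m=(\omega-\alpha z)_+/2$. Integrating (4) gives
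$$\bar m\,\Phi\big(\nu\Phi^{-1}(\bar m/2)\big)\le g_\alpha(m)\le\Phi\big(\nu\Phi^{-1}(\bar m)\big).$$
We use $\ln\Phi(-t)\sim-t^2/2$ as $t\to\infty$. If $\bar m>0$, then $\nu^2>\alpha/\omega$ and $\bar m<\omega/2$, which gives the upper bound. For the lower bound, choose $z$ so that $\bar m=\omega/\ln(1/\omega)$. Then $\nu^2\sim2/\omega$ and $\Phi^{-1}(\bar m/2)^2\sim2\ln(1/\omega)$. □

**COROLLARY 2** *Fix $\beta>8-4\sqrt3$ and $\varepsilon\in(0,1)$, and let $R$ be sufficiently large. On instances of speed-up at most $R$, the pair $(\alpha,\beta)$ is*
$$\text{NP-hard if }\ \alpha\le2-(2+\varepsilon)\frac{\ln\ln R}{\ln R},\qquad\text{achievable if }\ \alpha\ge2-(2-\varepsilon)\frac{\ln\ln R}{\ln R}.$$

**Proof:** For $\omega=C\ln\ln R/\ln R$, Lemma 7 gives $\kappa(2-\omega)=R^{-2/C+o(1)}$. So $\beta^*\to\infty$ if $C>2$, and $\beta^*\to1$ if $C<2$. Also $\lambda(2-\omega)\to8-4\sqrt3$. Apply Theorem 4. □

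### 9.2. The Paik–Sahni Model

Finally, we require that the delay bound be met exactly. For the profile $(1,\delta,\delta^2)$ and $\beta=1$, condition (5) becomes
$$(1-\delta)\big(g_\alpha(m)-(2m-1)_+\big)\le2\delta\,(m-\bar m)\qquad\text{for all }m\in(0,1).\tag{9}$$
By Lemma 4, it holds at $\alpha=2$. By continuity, there is a least $\alpha\in[1,2]$ for which it holds. We call this value $\alpha_\delta$. For example, $\alpha_{1/2}\approx1.04$.

**THEOREM 5** *In the Paik–Sahni model with parameter $\delta$, the pair $(\alpha,1)$ is NP-hard for $\alpha<\alpha_\delta$ and achievable for $\alpha>\alpha_\delta$. Moreover $1<\alpha_\delta<2$, and as $\delta\to0$,*
$$\alpha_\delta=2-(2+o(1))\frac{\ln\ln(1/\delta)}{\ln(1/\delta)}.$$

**Proof:** The first assertion follows from Theorem 2, Corollary 1 and Theorem 3(i).

Taking $m\le1/2$ in (9) shows that $(1-\delta)\kappa(\alpha)\le\delta$ is necessary. It also shows that (9) fails at $\alpha=1$, where $\bar m=m$.

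Conversely, we show that $\alpha\ge3/2$ and $\kappa(\alpha)\le4\delta/9$ imply (9). Suppose that the left side of (9) is positive, and put $x=1-m$. Then $\bar m>0$, so $m-\bar m=(\alpha-1)x$. Since $g_\alpha(m)\le\bar m^2$, we have $(1-\alpha x)^2>1-2x$, and hence $x>2(\alpha-1)/\alpha^2\ge4/9$. The right side of (9) is thus at least $4\delta/9$. By Lemma 4, the left side is at most $\kappa(\alpha)$.

These necessary and sufficient bounds, together with Lemma 7, give $\alpha_\delta<2$ and the asymptotic formula. □

## Notes

1. Decimal values are rough evaluations of the formulas. No proof uses them.
2. In [4], an edge joins two coordinatewise correlated strings in $\{0,1\}^N$, where $N$ is the alphabet size of the unique game. It is a loop only if the second string is a specified permutation of the first. Since $r(m)<1$, this has probability exponentially small in $N$. Moreover, $N$ is at least the reciprocal of the soundness of the game, which may be taken arbitrarily small.
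3. We have described the algorithms in exact arithmetic. The semidefinite program can be solved, and the Gaussians sampled, with exponentially small error. A variable violating (8) has variance above $\xi$, because the left side of (8) is at most $B\,\mathrm{Var}(X_v)$. We therefore condition only on events of constant probability, and the errors stay exponentially small. They do not affect the final bounds, since costs and delays are integers and the factors are fixed rationals.
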